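# Dissipative Lur'e Systems and the Conservatism of the Circle Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how conservative the circle criterion can be. For a linear plant of order $n$ in feedback with one time-varying sector-bounded nonlinearity, the worst ratio between the true and the certified stability margin is $\Theta(n)$, in both discrete and continuous time. This answers a question of Megretski, for which only a surrogate statement about cyclic matrices had been decided. For the lower bound, we build loops whose local linear operators only redistribute mass, so that the 1-norm is a storage function although the plant has a large resonance. The upper bound shows that such a resonance must recur at its odd harmonics. We also prove that polynomial storage functions of even degree $d$ improve on the circle criterion by a factor of at most $\cot\frac{\pi}{d+2}$, whatever the plant.

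## 1 Introduction

A linear plant in feedback with a sector-bounded nonlinearity, known as a Lur'e system, is a basic model of nonlinear control. It is also a recurrent neural network with one nonlinear neuron. Its standard stability test is the circle criterion [2], which amounts to a search for a quadratic storage function [3]. The same principle underlies recent certificates for recurrent networks [4].

In 1999, Megretski asked whether the criterion is sharp, for time-varying memoryless feedback, up to a constant independent of the order of the plant [5]. He formulated a statement about cyclic matrices that would imply a positive answer. That statement was refuted in 2001 [6], [7]. Its failure does not by itself produce a stable feedback loop, and to our knowledge the question about dynamical systems has remained open.

In this work, we answer it with examples that resemble the neural dynamics of Drgoňa, Tuor, Vasisht and Vrabie [1]. They write a neural network as a pointwise affine map, use the unsquared norm of the state as stored energy, and control the local operators through structured weights, including weights with normalized row sums. Our examples use normalized column sums and the 1-norm. Writing $\Gamma_{\rm d}(n)$ and $\Gamma_{\rm c}(n)$ for the worst ratio of the two margins in discrete and continuous time, our contributions are:

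- Explicit dissipative loops showing that $\Gamma_{\rm d}(n)\ge\cot\frac{\pi}{4n-2}$ and $\Gamma_{\rm c}(n)\ge\cot\frac{\pi}{n+1}$.
- A necessary condition for absolute stability that links each frequency to its odd harmonics.
- Upper bounds of the same order, $\Gamma_{\rm d}(n)\le 520n$ and $\Gamma_{\rm c}(n)\le 72n$.
- A proof that polynomial storage functions can need degree $\Omega(n)$ to certify any fixed fraction of the true margin.

## 2 Related Work

The circle criterion becomes necessary when the class of feedbacks is enlarged to complex gains [8] or to operators with memory [9], [10]. For constant real gains it can be arbitrarily conservative already at order two [8]. Time-varying real gains lie between these cases. Variational methods give the exact margin for planar systems, as surveyed in [12].

Megretski's surrogate asks whether every real cyclic matrix $H$ whose spectral norm exceeds a universal constant admits a real $x\ne0$ with $|Hx|\ge|x|$ entrywise. Megretski [6] and Rump [7] showed that the answer is negative. Such a matrix excludes closed-loop solutions of one prescribed period, which is much weaker than stability. For example, the plant $K(z^{-1}-z^{-N-1})$ annihilates all $N$-periodic signals, yet for odd $N$ a constant gain of size $1/(2K)$ destroys its asymptotic stability. There is a connection with our work: on signals of period $2n-1$, the limit of our discrete-time plant acts as a skew-symmetric sign matrix of the kind studied by Rump [11]. We supply a causal realization that is stable under every admissible gain sequence.

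Quadratic functions estimate the joint spectral radius within a factor $\sqrt n$ [13], [14]. That factor rescales the whole closed-loop matrix, so it does not bound the gain margin of a fixed plant. The authors in [15] showed that convergent products of stochastic matrices need not have a common quadratic Lyapunov function. Our examples give a quantitative form of this phenomenon with a single scalar gain.

Polynomial Lyapunov functions can improve on quadratic ones [17], and their degree can be raised until the test is exact [16]. No degree suffices for all stable switched systems, even in fixed dimension [18], [19]. Those results concern exact certification, whereas our degree bound holds at any fixed fraction of the margin.

Finally, replacing a nonlinearity by its secant gain is the classical linear differential inclusion argument [3]. Its pointwise affine form for neural networks, with the bias as a supply rate, is developed in [1], [20].

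## 3 Methods

We first express the loop through its local linear operators. We then construct loops with a large gap, prove that the gap cannot grow faster, and examine polynomial storage functions. The standard facts we use are stated in the Appendix.

### 3.1 Lur'e Systems as Pointwise Affine Maps

Consider the system

$$
x^+=Ax+bu,\qquad y=c^\top x,\qquad u=\sigma_t(y), \tag{1}
$$

with $x\in\mathbb R^n$ and scalar $u,y$. Here $x^+$ means $x(t+1)$ in discrete time and $\dot x(t)$ in continuous time. The matrix $A$ is Schur or Hurwitz, respectively. The activation satisfies

$$
|\sigma_t(y)-\sigma_t(0)|\le\kappa|y|. \tag{2}
$$

Other bounded sectors take this form once their center is absorbed into $A$.

**Lemma 1** (scalar case of [1, Lemma 1]). *Under (2), the system (1) has the pointwise affine form*

$$
x^+=A_{\lambda}x+b^\star_t,\qquad A_\lambda=A+\lambda bc^\top,\qquad b^\star_t=b\,\sigma_t(0), \tag{3}
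$$

*where $\lambda=\lambda(t,x)\in[-\kappa,\kappa]$.*

*Proof.* Take $\lambda=(\sigma_t(y)-\sigma_t(0))/y$ for $y\neq0$, and $\lambda=0$ otherwise. ∎

Conversely, every gain signal $\lambda(t)$ arises from the activation $\sigma_t(y)=\lambda(t)y$. Absolute stability of the unbiased loop is therefore a property of the operators $A_\lambda$.

Let $G(z)=c^\top(zI-A)^{-1}b$. We write $g(\omega)=G(e^{i\omega})$ in discrete time and $g(\omega)=G(i\omega)$ in continuous time, so that $\|G\|_\infty=\max_\omega|g(\omega)|$.

**Definition 3.1.** *Margin and gap.* The plant is *$\kappa$-stable* if $x^+=A_{\lambda(t)}x$ is exponentially stable, uniformly over all measurable gains with $|\lambda(t)|\le\kappa$. Its *margin* $\kappa^\star$ is the supremum of such $\kappa$. The *gaps* $\Gamma_{\rm d}(n)$ and $\Gamma_{\rm c}(n)$ are the suprema of $\kappa^\star\|G\|_\infty$ over plants with $n$ states and $G\not\equiv0$, in discrete and continuous time.

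*Remark.* The circle criterion certifies $\kappa$-stability exactly when $\kappa\|G\|_\infty<1$. Thus $\kappa^\star\|G\|_\infty\ge1$ is the factor that it loses. Megretski's question is whether the gaps are bounded in $n$.

### 3.2 Dissipative Lur'e Systems with Large Gain

Let $e_1,\dots,e_n$ be the standard basis, and let $S$ be the shift with $Se_1=0$ and $Se_j=e_{j-1}$ for $j\ge2$.

**Theorem 1.** *Discrete time. For $n\ge2$ and $0<\rho<1$, let*

$$
A=\rho\Big(S-\tfrac12(e_{n-1}+e_n)e_1^\top\Big),\qquad b=\tfrac\rho2(e_{n-1}-e_n),\qquad c=e_1. \tag{4}
$$

*For every activation satisfying (2) with $\kappa=1$, the loop obeys the dissipation inequality*

$$
\|x(t+1)\|_1-\|x(t)\|_1\le-(1-\rho)\|x(t)\|_1+\|b_t^\star\|_1. \tag{5}
$$

*In particular $\kappa^\star\ge1$. At the same time,*

$$
\liminf_{\rho\to1}\|G\|_\infty\ge\cot\frac{\pi}{4n-2}.
$$

*Proof.* The local linear operators are

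$$
A_\lambda=\rho\Big(S-\Big(\frac{1-\lambda}{2}e_{n-1}+\frac{1+\lambda}{2}e_n\Big)e_1^\top\Big). \tag{6}
$$

For $|\lambda|\le1$, the absolute values in every column sum to $\rho$. Hence $\|A_\lambda\|_1=\rho$, and taking norms in (3) gives (5).

Put $w=z/\rho$. Since $e_1^\top(wI-S)^{-1}e_j=w^{-j}$, the transformed signals satisfy

$$
y=-\tfrac12(w^{1-n}+w^{-n})\,y+\tfrac12(w^{1-n}-w^{-n})\,u.
$$

Therefore

$$
G(z)=\frac{w-1}{2w^n+w+1}.
$$

Let $a=\pi/(2n-1)$ and $z=e^{2ia}$. Dividing numerator and denominator by $e^{ia}$, we get

$$
\lim_{\rho\to1}G(e^{2ia})=\frac{2i\sin a}{2e^{i(2n-1)a}+2\cos a}=\frac{i\sin a}{\cos a-1}=-i\cot\frac a2. \qquad ∎
$$

*Remark.* Mass leaving the first coordinate returns with the opposite sign after $n-1$ or $n$ steps, and the gain only chooses the split. Averaging the two delays damps the resonant wave by $1-\cos a\approx a^2/2$, while changing the split shifts its phase by about $a$. A real gain can only advance or retard the wave. The circle criterion also guards against complex gains, which turn this phase shift into growth.

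In continuous time, we replace the shift register by a rotating trigonometric polynomial.

**Theorem 2.** *Continuous time. For every even $n\ge2$, there are $1$-stable plants with $n$ states for which $|G(i)|$ is arbitrarily close to $\cot\frac{\pi}{n+2}$.*

*Proof.* Norms, convolutions and Fourier coefficients on the circle are taken with respect to $d\theta/2\pi$. The state space $\mathcal T$ consists of the real trigonometric polynomials with odd frequencies $|m|\le n-1$. It has dimension $n$, and we equip it with the $L^1$ norm.

Let $\eta=\pi/(n+2)$ and let $F$ be the Fejér–Korovkin kernel of degree $n$. By (A1), the function $K(\theta)=\frac12(F(\theta)-F(\theta+\pi))$ lies in $\mathcal T$ and satisfies $\|K\|\le1$ and $\hat K_1=\cos\eta$. Define

$$
K_\pm(\theta)=K(\theta\pm\eta),\qquad J=\tfrac12(K_++K_-),\qquad L=\tfrac12(K_+-K_-).
$$

For $0<\rho<1$ and small $\varepsilon>0$, consider the time-invariant plant on $\mathcal T$ given by

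$$
\dot X=\partial_\theta X+\varepsilon\,(-X+\rho\,J*X+\rho\,Lu),\qquad y=X|_{\theta=0}. \tag{7}
$$

Close the loop with $u=\lambda(t)y$, where $|\lambda|\le1$, and put $Y(t,\theta)=X(t,\theta-t)$. This change of variables preserves the norm, and

$$
\partial_tY(t,\theta)=\varepsilon\big(-Y(t,\theta)+\rho\,(J*Y)(t,\theta)+\rho\,L(\theta-t)\lambda(t)Y(t,t)\big).
$$

Since $\mathcal T$ is finite-dimensional, the operator multiplying $\varepsilon$ is bounded uniformly in $t$ and $\lambda$. With $Y_0=Y(0,\cdot)$, integration over one period gives

$$
Y(2\pi,\cdot)=(1-2\pi\varepsilon)Y_0+2\pi\varepsilon\rho\,\big(J*Y_0+L*(\lambda Y_0)\big)+O(\varepsilon^2)\|Y_0\|,
$$

with a remainder uniform in $\lambda$. As in (6), the gain only splits the mass:

$$
J*Y_0+L*(\lambda Y_0)=K_+*\frac{(1+\lambda)Y_0}{2}+K_-*\frac{(1-\lambda)Y_0}{2}.
$$

The norm of this expression is at most $\|Y_0\|$. Every period therefore multiplies the norm of the state by at most $1-2\pi\varepsilon(1-\rho)+O(\varepsilon^2)$. Hence (7) is $1$-stable for all small $\varepsilon$.

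In the Fourier basis, the transfer function is

$$
G(s)=\sum_{m\text{ odd},\ |m|<n}\frac{\varepsilon\rho\hat L_m}{s-im+\varepsilon(1-\rho\hat J_m)}.
$$

We have $\hat J_1=\cos^2\eta$ and $\hat L_1=i\sin\eta\cos\eta$, so

$$
G(i)=\frac{i\rho\sin\eta\cos\eta}{1-\rho\cos^2\eta}+O(\varepsilon).
$$

Letting $\varepsilon\to0$ and then $\rho\to1$ gives the limit $i\cot\eta$. ∎

### 3.3 Limits of the Conservatism

A sinusoidal input at a resonance usually cannot be produced by a bounded gain, because the output crosses zero while the input is nonzero. Adding one odd harmonic aligns the zeros. This yields the following necessary condition.

**Lemma 2.** *Odd harmonics. If the plant is $1$-stable, then for every real $\omega$ and every odd integer $m$,*

$$
1+|g(\omega)|\le|m|\,\big(1+|g(m\omega)|\big). \tag{8}
$$

*Proof.* Since $|g|$ is even, we may assume $m\ge3$. Write $g_1=g(\omega)$ and $g_m=g(m\omega)$. If (8) fails, then

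$$
|g_1-g_m|>(m-1)(1+|g_m|). \tag{9}
$$

Choose $|\alpha|=1$ with $\alpha(g_1-g_m)>0$, and let $\theta=\omega t+\pi/2$. Apply to the open-loop plant the input

$$
u=\operatorname{Im}\big[\alpha(e^{i\theta}-e^{im\theta})\big].
$$

The steady-state trajectory has the output

$$
y=\operatorname{Im}\big[\alpha(g_1e^{i\theta}-g_me^{im\theta})\big]=|g_1-g_m|\sin\theta+\operatorname{Im}\big[\alpha g_m(e^{i\theta}-e^{im\theta})\big].
$$

Because $(m-1)/2$ is an integer,

$$
|e^{i\theta}-e^{im\theta}|=2\Big|\sin\frac{(m-1)\theta}{2}\Big|\le(m-1)|\sin\theta|.
$$

Together with (9), this gives $|y|\ge(m-1)|\sin\theta|\ge|u|$.

Set $\lambda=u/y$ where $y\ne0$, and $\lambda=0$ elsewhere. Then $|\lambda|\le1$, and the trajectory solves $x^+=A_{\lambda(t)}x$. But $|y|\ge|\cos\omega t|$, which does not tend to zero, even along the integers. This contradicts $1$-stability. ∎

Next we show that the gain cannot be large on a large set. Put $H(s)=G(e^s)$ in discrete time and $H(s)=G(s)$ in continuous time. For $\operatorname{Re}s\ge0$, define

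$$
U(s)=\log2+\frac1\pi\int_0^\pi\log|1-H(s)\cos\beta|\,d\beta.
$$

**Lemma 3.** *Harmonic majorant. Let the plant be $1$-stable. Then $U$ is bounded and continuous on the closed right half-plane, harmonic in its interior, and satisfies*

$$
U\ge\max(0,\log|H|). \tag{10}
$$

*Moreover, the following hold for every $\delta>0$.*

*(a) In continuous time, $U(\delta)\le\log2$.*

*(b) In discrete time, if $e^{i\varphi_1},\dots,e^{i\varphi_h}$ are the solutions of $\zeta^h=\tau$ with $\tau\in\{-1,1\}$, then*

$$
\sum_{j=1}^hU(\delta+i\varphi_j)\le h\log4.
$$

*Proof.* We use the identity

$$
\det(zI-A_\lambda)=\det(zI-A)\,(1-\lambda G(z)). \tag{11}
$$

Every $A_\lambda$ with $|\lambda|\le1$ is stable, so $1-\lambda H$ has no zero in the closed right half-plane. Since $G$ vanishes at infinity, compactness bounds $|1-\lambda H|$ above and away from zero, uniformly in $\lambda$. This gives the stated regularity of $U$.

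The value $U(s)$ is the mean of $\log|H(s)w^2-2w+H(s)|$ over $|w|=1$. Hence (10) follows from (A2).

(a) The number $H(\delta)$ is real, so the factors $1-H(\delta)\cos\beta$, which never vanish, are positive. Their mean is one, and concavity of the logarithm gives the claim.

(b) Let $r=e^\delta$. On the cube $[-1,1]^h$, define

$$
D(\lambda_1,\dots,\lambda_h)=\det\big(I-\tau r^{-h}A_{\lambda_h}\cdots A_{\lambda_1}\big).
$$

Stability under periodic gains makes the product a Schur matrix, so $D>0$. Each $\lambda_j$ enters through a term of rank at most one, so $D$ is affine in each variable. A positive affine function on $[-1,1]$ is at most twice its value at zero. Applying this to each variable in turn,

$$
D(\lambda,\dots,\lambda)\le2^hD(0,\dots,0).
$$

Now $1-\tau w^h=\prod_j(1-we^{-i\varphi_j})$. With (11), we obtain

$$
\prod_{j=1}^h\big|1-\lambda G(re^{i\varphi_j})\big|=\frac{D(\lambda,\dots,\lambda)}{D(0,\dots,0)}\le2^h.
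$$

Take logarithms, put $\lambda=\cos\beta$, and average over $\beta$. ∎

By Lemma 2, one large value of $|g|$ forces many others. By Lemma 3, $|g|$ must often fall between them. A rational function of order $n$ can do this only $O(n)$ times.

**Theorem 3.** *Upper bound. Every plant with $n$ states and $G\not\equiv0$ satisfies $\kappa^\star\|G\|_\infty\le72n$ in continuous time and $\kappa^\star\|G\|_\infty\le520n$ in discrete time.*

*Proof.* Replacing $b$ by $\kappa b$ for $\kappa<\kappa^\star$, it suffices to bound $\|G\|_\infty$ for a $1$-stable plant. Let $k=8n$. Let $T=8$ in continuous time and $T=64$ in discrete time. Suppose, for a contradiction, that

$$
1+|g(\omega)|>k(1+T)
$$

for some $\omega$. By symmetry and continuity, we may take $\omega>0$ with $\omega/\pi$ irrational. By Lemma 2, the set $E=\{\theta:|g(\theta)|\ge T\}$ satisfies

$$
m\omega\in E\qquad\text{for all odd } m \text{ with } |m|\le k. \tag{12}
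$$

After clearing denominators, $|g|^2-T^2$ becomes a polynomial of degree $2n$ in continuous time, and a trigonometric polynomial of degree at most $n$ in discrete time. Consecutive components of the complement $E^c$ are separated by at least two of its zeros, counted with multiplicity. So $E^c$ has at most $n+1$ components on the line in continuous time, and at most $n$ components on the circle $\mathbb R/2\pi\mathbb Z$ in discrete time.

We now construct an integer $h\ge1$, a number $\delta>0$, and windows $W_j=[\varphi_j-\delta,\varphi_j+\delta]$ for $j=1,\dots,h$, with the following property:

$(\ast)$ *The sets $W_j\setminus E$ consist of at most $2n$ intervals in total, each of length at most $2h\delta/k$.*

*Continuous time.* Take $h=1$, $\varphi_1=0$ and $\delta=k\omega$. By (12), every subinterval of $W_1$ longer than $2\omega$ meets $E$. Since $n+1\le2n$, property $(\ast)$ holds.

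*Discrete time.* By (A3), there are coprime integers $p,h$ with $1\le h\le k$ such that

$$
\omega=\frac{\pi p}{h}+\nu,\qquad 0<|\nu|<\frac{\pi}{hk}.
$$

Take $\delta=k|\nu|$ and $\varphi_j=\pi p(2j-1)/h$. The numbers $e^{i\varphi_j}$ are exactly the solutions of $\zeta^h=(-1)^p$. Since $\delta<\pi/h$, the windows are disjoint arcs of the circle.

If $m\equiv2j-1\pmod{2h}$, then $m\omega\equiv\varphi_j+m\nu\pmod{2\pi}$. The offsets $m\nu$ form a progression with spacing $2h|\nu|=2h\delta/k$. Those in $[-\delta,\delta]$ have $|m|\le k$ and give points of $E$ by (12). This proves the length bound in $(\ast)$.

Since $h\le k$, every window contains such a point of $E$. A component of $E^c$ therefore contains no whole window, and so it meets the windows in at most two intervals. This proves the count in $(\ast)$.

*Conclusion.* The Poisson kernel (A4) at $\delta+i\varphi_j$ gives $W_j$ mass $1/2$, and its density is at most $1/(\pi\delta)$. By (10), $U\ge0$ everywhere and $U(i\theta)\ge\log T$ for $\theta\in E$. Hence $(\ast)$ gives

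$$
\sum_{j=1}^hU(\delta+i\varphi_j)\ge\Big(\frac h2-2n\cdot\frac{2h}{\pi k}\Big)\log T=h\Big(\frac12-\frac1{2\pi}\Big)\log T>\frac h3\log T.
$$

The right-hand side is $\log2$ in continuous time and $h\log4$ in discrete time. Both contradict Lemma 3. Thus $\|G\|_\infty\le k(1+T)$, which equals $72n$ or $520n$. ∎

**Corollary 4.** *Conservatism of the circle criterion. For all $n\ge2$,*

$$
\cot\frac{\pi}{4n-2}\le\Gamma_{\rm d}(n)\le520n,\qquad \cot\frac{\pi}{n+1}\le\Gamma_{\rm c}(n)\le72n.
$$

*Both gaps are therefore $\Theta(n)$.*

*Proof.* Combine Theorems 1, 2 and 3. For odd $n$ in continuous time, apply Theorem 2 with $n-1$ states and append a decoupled stable state. ∎

### 3.4 Polynomial Storage Functions

A common remedy for conservatism is to raise the degree of the storage function. We bound what this can achieve.

**Definition 3.2.** *Polynomial certificate.* A polynomial $V$ *certifies* $\kappa$ if, for all $x\ne0$ and all $|\lambda|\le\kappa$, we have $V(A_\lambda x)<V(x)$ in discrete time, or $\nabla V(x)^\top A_\lambda x<0$ in continuous time.

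*Remark.* We assume neither homogeneity nor convexity. In continuous time, or when $V$ is convex, the condition is equivalent to its restriction to $\lambda=\pm\kappa$.

**Theorem 5.** *Let $d\ge2$ be even. If a polynomial of degree at most $d$ certifies $\kappa$, then*

$$
\kappa\|G\|_\infty<\cot\frac{\pi}{d+2}.
$$

*Proof.* Suppose that $\gamma:=\kappa\|G\|_\infty\ge\cot\frac{\pi}{d+2}$, and let $\omega$ maximize $|g|$. With $z=e^{i\omega}$ or $z=i\omega$, according to the time domain, put

$$
x(\theta)=\operatorname{Im}\big[e^{i\theta}(zI-A)^{-1}b\big],\qquad u(\theta)=\sin\theta,\qquad y(\theta)=c^\top x(\theta).
$$

Then $Ax(\theta)+bu(\theta)$ equals $x(\theta+\omega)$ in discrete time and $\omega x'(\theta)$ in continuous time. Accordingly, let

$$
\Delta(\theta)=V(x(\theta+\omega))-V(x(\theta))\qquad\text{or}\qquad\Delta(\theta)=\omega\,\frac{d}{d\theta}V(x(\theta)).
$$

This is a trigonometric polynomial of degree at most $d$ with mean zero. Its sum over any $d+2$ equally spaced points of the circle is therefore zero.

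The sinusoids $u$ and $\kappa y$ have amplitudes $1$ and $\gamma$. Hence, for some $\theta_*$ and some $0\le R\le\gamma^2+1$,

$$
2(u^2-\kappa^2y^2)=R\cos(2\theta-2\theta_*)-(\gamma^2-1).
$$

Choose the points $\theta_j=\theta_*+(2j+1)\pi/(d+2)$ for $j=0,\dots,d+1$. Since $d+2$ is even,

$$
\cos(2\theta_j-2\theta_*)\le\cos\frac{2\pi}{d+2}\le\frac{\gamma^2-1}{\gamma^2+1}.
$$

The last quantity is nonnegative, so $|u(\theta_j)|\le\kappa|y(\theta_j)|$ for every $j$.

At each of these points we thus have $Ax+bu=A_\lambda x$ for some $|\lambda|\le\kappa$. It follows that $\Delta(\theta_j)\le0$, with strict inequality when $x(\theta_j)\ne0$. Some point has $u(\theta_j)\ne0$, and hence $x(\theta_j)\ne0$. So $\sum_j\Delta(\theta_j)<0$, a contradiction. ∎

*Remark.* For $d=2$ the bound is $1$. This recovers the classical fact that quadratic storage functions cannot improve on the circle criterion [3].

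**Corollary 6.** *Fix $n\ge2$ and $0<\kappa<1$. For $\rho$ close enough to one, if a polynomial of degree at most $d$, with $d\ge2$ even, certifies $\kappa$ for the plant (4), then*

$$
d>\kappa(4n-2)-2.
$$

*Proof.* Let $a=\pi/(4n-2)$. If the inequality fails, then $a/\kappa\le\pi/(d+2)\le\pi/4$. Since $s\cot s$ is strictly decreasing on $(0,\pi)$,

$$
\cot\frac{\pi}{d+2}\le\cot\frac a\kappa<\kappa\cot a.
$$

By Theorem 1, we have $\kappa\|G\|_\infty>\cot(a/\kappa)$ for $\rho$ close to one. This contradicts Theorem 5. ∎

## 4 Case Studies

The following examples are evaluated in closed form.

**Effect of the order.** The table describes the plant (4) for $\rho$ close to one. Its last column applies Corollary 6 with $\kappa=1/2$.

| Order $n$ | Gap, at least | Share of the margin certified by the circle criterion, at most | Even degree needed for half the margin, at least |
|---|---|---|---|
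| 2 | 1.73 | 57.8% | 2 |
| 3 | 3.07 | 32.5% | 4 |
| 5 | 5.67 | 17.7% | 8 |
| 8 | 9.51 | 10.6% | 14 |
| 23 | 28.63 | 3.5% | 44 |

**A recurrent network with one ReLU.** For an arbitrary input sequence $v_t$, consider

$$
x(t+1)=\rho\Big(Sx(t)-x_1(t)\,e_{n-1}+(e_{n-1}-e_n)\operatorname{ReLU}\big(x_1(t)+v_t\big)\Big).
$$

Take two trajectories with the same input, and let $\mu\in[0,1]$ be the secant slope of ReLU between them. Their difference evolves by (6) with $\lambda=2\mu-1$. The network therefore contracts at rate $\rho$ in the 1-norm, for every input. The same holds for tanh and any other activation with slopes in $[0,1]$. In contrast, as $\rho\to1$, the widest slope interval centered at $1/2$ that a quadratic storage function can certify has length at most $\tan\frac{\pi}{4n-2}$.

**Low-pass plants.** Suppose that $|g|$ peaks at $\omega$ and that $|g(3\omega)|\le\beta\|G\|_\infty$ with $\beta<1/3$. Applying Lemma 2 to $\kappa G$ with $m=3$ gives

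$$
\kappa^\star\|G\|_\infty\le\frac{2}{1-3\beta}
$$

at every order. The circle criterion is thus nearly sharp for plants that strongly attenuate the third harmonic of their peak frequency.

## 5 Conclusions

In this work, we showed that the worst-case conservatism of the circle criterion for one time-varying nonlinearity grows linearly with the order of the plant, in both time domains. In the examples, the local operators of the pointwise affine form dissipate a 1-norm. The matching growth bound comes from the recurrence of a resonance at its odd harmonics. Polynomial storage functions of fixed degree recover only a bounded factor of the lost margin. We have not determined the best constants in Corollary 4, nor the growth of the gap for loops with several nonlinearities.

## Appendix

### Mathematical Background

**(A1) Fejér–Korovkin kernel.** Let $\eta=\pi/(n+2)$ and $s_j=\sin j\eta$. The function

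$$
F(\theta)=\Big|\sum_{j=1}^{n+1}s_je^{ij\theta}\Big|^2\Big/\sum_{j=1}^{n+1}s_j^2
$$

is a nonnegative trigonometric polynomial of degree $n$ with mean one. It has $\hat F_1=\cos\eta$, because $s_{j-1}+s_{j+1}=2s_j\cos\eta$ and $s_0=s_{n+2}=0$.

**(A2) Jensen's formula.** Let $q(w)=q_2w^2+q_1w+q_0$, and let $M(q)$ be the geometric mean of $|q|$ on the unit circle. If $q_2\ne0$ and the roots are $w_1,w_2$, then

$$
M(q)=|q_2|\max(1,|w_1|)\max(1,|w_2|).
$$

Consequently $M(q)\ge\max(|q_2|,|q_1|/2)$. This inequality also holds when $q_2=q_0=0$.

**(A3) Dirichlet's approximation theorem.** For every real $\xi$ and every integer $k\ge1$, there are coprime integers $p,h$ with $1\le h\le k$ and $|h\xi-p|<1/k$.

**(A4) Poisson's formula.** If $U$ is bounded and continuous on the closed right half-plane and harmonic in its interior, then for $\delta>0$,

$$
U(\delta+i\varphi)=\int_{\mathbb R}\frac{\delta}{\pi(\delta^2+s^2)}\,U\big(i(\varphi+s)\big)\,ds.
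$$
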